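# A Sharp Threshold for Agent-Form Regularized Equilibria in Zero-Sum Signaling Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Laminar regret decomposition computes regularized equilibria of zero-sum extensive-form games for arbitrary convex decision sets and convex local regularizers. In those equilibria, each decision point responds to counterfactual values. In *agent-form* equilibria, such as the standard quantal response equilibrium (QRE) of an extensive-form game, it responds to values conditional on being reached. We determine how far the convex theory extends to the agent form in zero-sum signaling games, where each player moves once and the second sees a possibly noisy signal. For strongly convex regularizers with piecewise smooth responses, the answer depends on one number $m$ for the sender and one number $V$ for the receiver. If $V<4m$, every game has a unique equilibrium, and a local update converges to it linearly. If $V>4m$, the equilibrium set can be disconnected, and approximating an equilibrium to constant accuracy is PPAD-hard even with bounded payoffs. For logit QRE with a common precision, the transition lies between 34 and 35 receiver actions. For $\ell_2$ regularization, two actions per decision point already give hardness.

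## Introduction

Counterfactual regret minimization (Zinkevich et al. 2007) solves zero-sum extensive-form games (EFGs) by running a learner at each decision point. Farina, Kroer, and Sandholm (2019) extended it to compact convex decision sets and convex local losses. Their *laminar regret decomposition* handles $\ell_2$ regularization and perturbed simplexes. Through a formulation of Ling, Fang, and Kolter (2018), it also computes the QRE of the reduced normal form. No relation between the two players' regularizers is needed.

The QRE that McKelvey and Palfrey (1998) defined for EFGs is a different object. In their *agent QRE*, each decision point responds to expected payoffs conditional on being reached. It can be computed by path following (Turocy 2010). Sokota et al. (2023) proved that magnetic mirror descent converges linearly to the reduced-normal-form QRE. They also observed, without a guarantee, that a local version converges to agent QRE on benchmarks. This suggests that the convex theory might extend to the agent form.

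In this paper we locate the limit of that extension in zero-sum signaling games. Let $m$ be the strong convexity of the sender's regularizer relative to entropy. Let $V$ be the sensitivity of the receiver's expected payoff to a rescaling of the values she responds to. Under a mild regularity assumption we prove the following.

- If $V<4m$, the agent equilibrium is unique at every payoff scale. A local update finds it in a number of iterations polynomial in the payoff bound and logarithmic in the accuracy (Theorem 1).
- If $V>4m$, the problem is PPAD-hard, and the equilibria need not form the solution set of any convex-concave problem (Theorem 2).

We leave open only the boundary $V=4m$. We then evaluate the threshold for entropy, for $\ell_2$ regularization on perturbed simplexes, and for regularization toward a reference strategy.

The closest hardness results that we draw on for comparison are those of Milec et al. (2021). They concern a perfectly rational player facing a quantal one, who in EFGs responds to counterfactual values. Uniqueness of logit fixed points has been studied through conditions on the strength of the interaction (see Wang 2026), whereas our condition does not involve the payoffs. The coincidence of a uniqueness threshold with a computational one is familiar from spin systems (Weitz 2006; Sly 2010).

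## Regularized Responses

A *rule* is a compact convex set $X\subseteq\Delta_n$ with a continuous, strongly convex function $d$ on $X$. We assume that $X$ has more than one point and contains a fully mixed point. The *response* to a value vector $q$ is
$$f(q)=\arg\max_{x\in X}\{\langle q,x\rangle-d(x)\}.$$
The map $f$ is Lipschitz, is the gradient of a convex function, and satisfies $f(q+c\mathbf 1)=f(q)$. We assume throughout that rules are *regular*: $f$ is $C^2$ on an open set of full measure, whose elements we call *smooth points*. Entropy on a simplex and strongly convex quadratics on polytopes are regular.

Fix a sender rule $(X,d_1)$ with response $f$, and a receiver rule $(Y,d_2)$, $Y\subseteq\Delta_k$, with response $g$. With $\omega(x)=\sum_a x_a\ln x_a$, define
$$m=\max\{c\ge0:\ d_1-c\,\omega\text{ is convex on }X\},\qquad V=\sup_{q\text{ smooth}}q^\top\nabla g(q)\,q .$$
Thus $m$ is a relative strong convexity modulus in the sense of Lu, Freund, and Nesterov (2018). We allow $V=\infty$. Constants in $O(\cdot)$ depend only on the two rules. We write $J(\pi,\pi')=\mathrm{KL}(\pi\|\pi')+\mathrm{KL}(\pi'\|\pi)$.

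## Signaling Games

A *signaling game* proceeds as follows.

1. Chance draws a type $\theta$ with probability $p_\theta\ge p_{\min}>0$.
2. The sender sees $\theta$ and draws an action $a$ from $x_\theta\in X$. We write $i=(\theta,a)$ and $\pi_i=p_\theta x_{\theta,a}$.
3. Chance draws a signal $s$ with probability $K_{is}$. Each signal has $K_{is}>0$ for some $i$.
4. The receiver sees only $s$ and draws an action $b$ from $y_s\in Y$.

The sender then pays the receiver the $b$-th entry of a vector $U_{is}\in[-B,B]^k$, where $B\ge1$. The probability of a signal, the receiver's conditional values, and the sender's costs are
$$P_s(x)=\sum_i\pi_iK_{is},\qquad Q_s(x)=\frac{\sum_i\pi_iK_{is}U_{is}}{P_s(x)},\qquad C_i(y)=\sum_sK_{is}\langle U_{is},y_s\rangle .$$
An *agent equilibrium* is a profile with
$$x_\theta=f(-C_\theta(y))\ \text{ for all }\theta,\qquad y_s=g(Q_s(x))\ \text{ whenever }P_s(x)>0. \tag{1}$$
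In an *$\epsilon$-equilibrium*, each equation holds up to $\epsilon$ in $\ell_1$ norm.

For comparison, laminar regret decomposition solves
$$\min_x\max_y\Big\{\sum_i\pi_iC_i(y)+\sum_\theta p_\theta d_1(x_\theta)-\sum_sd_2(y_s)\Big\}.$$
Its optimality conditions are (1) with $g(P_sQ_s)$ in place of $g(Q_s)$. The two concepts differ only in the division by $P_s$.

When all signals have positive probability, we let $G(x)$ be the vector $C(y)$ at $y_s=g(Q_s(x))$, and set $\hat x_\theta(x)=f(-G_\theta(x))$. Equilibria then correspond to fixed points of $\hat x$.

## Equilibrium Computation below the Threshold

Division by $P_s$ can destroy the monotonicity of a zero-sum game. We first bound how much is lost.

**Lemma 1.** *If $V<\infty$, then all fully mixed $x,x'$ satisfy*
$$\langle G(x)-G(x'),\pi-\pi'\rangle\ge-\tfrac V4\,J(\pi,\pi').$$

*Proof.* The left side equals $\sum_s\langle P_sQ_s-P'_sQ'_s,\,g(Q_s)-g(Q'_s)\rangle$. By data processing, $J(P,P')\le J(\pi,\pi')$. It therefore suffices to prove, for scalars $P,P'>0$ and vectors $Q,Q'$, that
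$$\langle PQ-P'Q',\,g(Q)-g(Q')\rangle\ge-\tfrac V4(P-P')\ln\tfrac P{P'} .$$
Let $z=Q-Q'$, $Q_t=Q'+tz$, and $P_t=P+t(P'-P)$. For every $t$,
$$PQ-P'Q'=P_tz+(P-P')Q_t .$$
By Fubini's theorem and continuity, we may assume that $Q_t$ is smooth for almost all $t\in[0,1]$. Put $H_t=\nabla g(Q_t)\succeq0$. Completing the square shows that the inner product is
$$\int_0^1\big(P_t\,z^\top H_tz+(P-P')\,Q_t^\top H_tz\big)\,dt\ \ge\ -\int_0^1\frac{(P-P')^2}{4P_t}\,Q_t^\top H_tQ_t\,dt .$$
Now use $Q_t^\top H_tQ_t\le V$ and integrate. ∎

The sender's regularizer makes up for this loss when $m>V/4$. Starting from a fixed fully mixed point of $X$, let the receiver play her response, and update each sender decision point by
$$x_\theta^+=\arg\min_{x'\in X}\big\{\eta\,\langle G_\theta(x),x'\rangle+\eta\,d_1(x')+(1-\eta m)\,\mathrm{KL}(x'\|x_\theta)\big\}. \tag{2}$$
This is composite mirror descent (Duchi et al. 2010), as used by Sokota et al. (2023). Their analysis assumes a monotone, Lipschitz operator, and $G$ need not be either.

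**Theorem 1.** *Suppose $V<4m$. Every signaling game has exactly one agent equilibrium. For a suitable constant step size, update (2) reaches an $\epsilon$-equilibrium within*
$$O\Big(B^4\Big(B+\ln\frac1{p_{\min}\,\epsilon}\Big)\Big)$$
*iterations. That profile is also within $\epsilon$ of the equilibrium at every decision point.*

*Proof.* Write $d_1=m\omega+d_0$ with $d_0$ convex, and fix a fully mixed $\bar x\in X$. At a point with a zero coordinate, $\omega$ has slope $-\infty$ toward $\bar x$. Since $m>0$, every response $x=f(q)$ is therefore fully mixed. Its optimality condition is
$$\langle m\ln x-q,\,x'-x\rangle+d_0(x')-d_0(x)\ge0\qquad\text{for all }x'\in X. \tag{3}$$
Taking $x'=\bar x$ gives a bound $\ln(1/x_a)\le\Lambda$ for $\|q\|_\infty\le B$, with $\Lambda=O(B)$. Hence $\hat x$ maps the compact convex set of strategies with entries at least $e^{-\Lambda}$ continuously into itself. Brouwer's theorem gives an equilibrium $x^*$.

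Let $F(x)=G(x)+m\ln x$ and $\mu=m-V/4>0$. By Lemma 1,
$$\langle F(x)-F(x^*),\pi-\pi^*\rangle\ge\mu\,J(\pi,\pi^*). \tag{4}$$
Summing (3) over types shows that every strategy $x'$ satisfies
$$\langle F(x^*),\pi'-\pi^*\rangle+\sum_\theta p_\theta\big(d_0(x'_\theta)-d_0(x^*_\theta)\big)\ge0. \tag{5}$$
If $x$ is a second equilibrium, adding the two instances of (5) makes the left side of (4) nonpositive. Thus $x=x^*$, which also determines $y$.

Let $L$ be the Lipschitz constant of $g$ from $\ell_\infty$ to $\ell_1$, and take
$$\eta=\min\Big\{\frac1{4B},\ \frac1{4m},\ \frac{\mu}{8L^2B^4+2m^2(1+\Lambda)}\Big\}.$$
We show in the appendix that, from any fully mixed $x$,
$$\mathrm{KL}(\pi^*\|\pi^+)\le(1-\eta\mu/2)\,\mathrm{KL}(\pi^*\|\pi). \tag{6}$$
The initial divergence is $O(1)$, and $1/(\eta\mu)=O(B^4)$.

Once the divergence is below $(\epsilon'p_{\min}e^{-\Lambda})^2/2$, Pinsker's inequality gives $|\pi_i/\pi_i^*-1|\le\epsilon'$ for all $i$. Every posterior over $i$ is then within $O(\epsilon')$ of its equilibrium value. So $g(Q_s(x))$ and $\hat x_\theta(x)$ are within $O(B^2\epsilon')$ of theirs. Take $\epsilon'$ to be a small multiple of $\epsilon/B^2$. ∎

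The proof also allows different rules at different decision points, provided they obey common bounds $m$, $V$, $L$, and $\Lambda$.

## Hardness above the Threshold

We now show that the constant 4 cannot be increased for any pair of rules.

**Theorem 2.** *Suppose $V>4m$. There are constants $B$ and $\epsilon>0$, depending only on the rules, such that:*

*(a) finding an $\epsilon$-equilibrium of a signaling game with rational data and payoffs in $[-B,B]$ is PPAD-hard;*

*(b) some signaling game has a disconnected set of agent equilibria.*

Saddle points of a convex-concave function form a convex set. Part (b) therefore rules out a convex-concave description of the equilibria in sequence form.

The construction uses a one-way influence. A type can send probability to a signal at which its payoff does not depend on the receiver's action. Doing so dilutes the receiver's conditional values and thereby affects other types, while the first type feels no effect. Above the threshold, this influence amplifies small deviations. A long chain of amplifiers then lets a type of tiny probability control others.

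### An amplifying operating point

We need a differential description of $m$, proved in the appendix.

**Lemma 2.** *If $m'>m$, there is a smooth point $q$ at which $m'\nabla f(q)\preceq\operatorname{diag}f(q)$ fails.*

Choose a smooth point $Q^\circ$ of $g$ with $v:=(Q^\circ)^\top\nabla g(Q^\circ)Q^\circ>4m$. The function
$$E(\tau)=\langle Q^\circ,g(\tau Q^\circ)\rangle$$
is Lipschitz, is $C^2$ near 1, and has $E'(1)=v$.

Apply Lemma 2 with some $m'\in(m,v/4)$ to get a point $q^\circ$, and let $x^\circ=f(q^\circ)$. Fix $\kappa>0$ small enough that $m'\nabla f(q^\circ)\preceq D$ still fails, where $D$ is diagonal with entries $D_a=x^\circ_a+\kappa$.

In this section $\|z\|^2=z^\top D^{-1}z$. For the associated inner product, the matrix
$$M=\tfrac v4\,\nabla f(q^\circ)\,D^{-1}$$
is self-adjoint and positive semidefinite. Its largest eigenvalue satisfies $\gamma>v/(4m')>1$. Let $e$ be a corresponding eigenvector with $\|e\|=1$.

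Choose $h\in\mathbb R^n$ so that $\langle h,x\rangle$ has range exactly $[-1,1]$ on $X$. Since $d_1$ is bounded, there is $T>0$ with
$$\pm\langle h,f(\pm th)\rangle\ge0.95\qquad\text{for all }t\ge T. \tag{7}$$

### Simulating a threshold network

A *network* assigns to each node $u$ an affine function $I_u(\xi)=c_u+\sum_{u'}c_{uu'}\xi_{u'}$ of its inputs $u'$, with coefficients in $[-1,1]$. Each node has at most two inputs and is an input of at most two nodes, its *readers*.

Let $\rho\in(0,1)$ be a small constant. Choose $N\ge1$ with $\gamma^{-N}\le\rho^2$, and put
$$w=\rho\gamma^{-N}\le\rho^3,\qquad A=\frac{6T}{v\rho}.$$
We give types unnormalized weights and measure $\pi$ and $P$ in the same units. Normalization does not affect (1).

All payoff vectors have the form $U_{is}=\alpha_{is}Q^\circ+\beta_i\mathbf 1$. The receiver's response at $s$ is then $g(\tau_sQ^\circ)$, where
$$1-\tau_s=\frac{Z_s}{P_s},\qquad Z_s=\sum_i\pi_iK_{is}(1-\alpha_{is}).$$
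Node $u$ has signals $(u,j,a)$ for $1\le j\le N+1$ and $1\le a\le n$, and three kinds of types.

- **Relays.** For $1\le j\le N$, relay $(u,j)$ has weight 1. Its action $a$ leads with probability $1/2$ to $(u,j,a)$, with $\alpha=1$. Otherwise it leads to $(u,j+1,a)$, with $\alpha=0$.

- **A switch.** Its signal is independent of its action. The signal is uniform over all $(u,N+1,a)$ and all $(\tilde u,1,a)$ with $\tilde u$ a reader of $u$. If there are $n_u\le3n$ such signals, the switch has weight $n_uw$. After action $a'$, its coefficient is $\alpha=n_uA\,h_{a'}e_a$ at $(u,N+1,a)$, and $\alpha=1-c_{\tilde uu}h_{a'}e_a/2$ at $(\tilde u,1,a)$.

- **Anchors.** Each signal $(u,j,a)$ has a type whose actions all lead there with the same payoff vector. Its weight is $\kappa+x^\circ_a/2$ if $j\in\{1,N+1\}$, and $\kappa$ otherwise. Its coefficient is chosen so that it contributes $wc_ue_a/2$ to $Z_s$ if $j=1$, and $-x_a^\circ/2$ otherwise.

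Finally, choose the constants $\beta_i$ so that
$$-G_i(x)=q_i+\sum_sK_{is}\,\alpha_{is}\big(E(1)-E(\tau_s)\big), \tag{8}$$
where $q_i=q^\circ_a$ for action $a$ of a relay, and $q_i=0$ otherwise. The anchors ensure $P_s\ge\kappa$ for every strategy.

Write $x_u$ for the strategy of the switch of $u$, and let $\xi_u=\langle h,x_u\rangle\in[-1,1]$.

**Lemma 3.** *For sufficiently small $\rho$, independent of the network, the following holds. If every relay $\theta$ satisfies $\|x_\theta-\hat x_\theta(x)\|\le\rho w$, then for every node $u$ and either sign,*
$$\pm I_u(\xi)\ge\tfrac25\quad\Longrightarrow\quad\pm\langle h,\hat x_u(x)\rangle\ge0.92 .$$

*Proof.* Implied constants are independent of $\rho$ and $N$. Fix $u$. Put $z_0=wI_u(\xi)e$, and $z_j=x_{(u,j)}-x^\circ$ for $1\le j\le N$. Adding the contributions to signal $(u,j,a)$ gives
$$Z_{u,j,a}=\tfrac12z_{j-1,a},\qquad P_{u,j,a}=D_a+O(\|z_{j-1}\|+\|z_j\|+w)\qquad(1\le j\le N). \tag{9}$$
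By (8), relay $(u,j)$ responds to the vector with entries $q^\circ_a+\frac12(E(1)-E(\tau_{u,j,a}))$.

Let $r_j=w\gamma^j\le\rho$. We prove $\|z_j\|\le4r_j$ by induction. It holds for $j=0$ because $|I_u|\le3$. Suppose it holds below $j$. Since $P_s\ge\kappa$ and $E,f$ are Lipschitz, $\|z_j\|=O(r_{j-1})$. Substituting this into (9) gives
$$1-\tau_{u,j,a}=\frac{z_{j-1,a}}{2D_a}+O(r_{j-1}^2).$$
Expanding $E$ at 1 and $f$ at $q^\circ$ gives, for a constant $C_0$,
$$\|z_j-Mz_{j-1}\|\le C_0r_{j-1}^2+\rho w .$$
The same bound holds at all earlier indices. Since $M$ has norm $\gamma$ and $Mz_0=\gamma z_0$,
$$\|z_j-\gamma^jz_0\|\le\sum_{l=1}^j\gamma^{j-l}\big(C_0r_{l-1}^2+\rho w\big)\le\frac{(C_0+1)\rho}{\gamma-1}\,r_j .$$
For small $\rho$ this is at most $r_j$, which completes the induction. At $j=N$ we obtain $z_N=\rho I_ue+O(\rho^2)$.

At the last signals,
$$Z_{u,N+1,a}=\tfrac12z_{N,a}+w(1-n_uA\,\xi_ue_a)=\tfrac12z_{N,a}+O(\rho^2),\qquad P_{u,N+1,a}=D_a+O(\rho).$$
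Therefore
$$E(1)-E(\tau_{u,N+1,a})=\frac{v\rho I_ue_a}{2D_a}+O(\rho^2).$$
At a reader's signal $(\tilde u,1,a)$, the switch has $\alpha=O(1)$, and $1-\tau=O(w)$ by (9). Since $\sum_ae_a^2/D_a=1$, equation (8) shows that the switch responds to
$$\tfrac12Av\rho I_u\,h+O(\rho)=3TI_u\,h+O(\rho).$$
The claim follows from (7) and the Lipschitz continuity of $f$. ∎

### The reduction

We reduce from Pure-Circuit (Deligkas et al. 2022). An instance is a set of nodes, each the output of exactly one gate. A solution assigns $0$, $1$, or $\bot$ to each node, subject to the following constraints.

- **NOT:** if the input is a bit, the output is its negation.
- **NOR:** if both inputs are 0, the output is 1. If either input is 1, the output is 0.
- **PURIFY:** at least one of the two outputs is a bit. If the input is a bit, both outputs equal it.

By their Corollary 2.3, finding a solution is PPAD-complete even when every node is an input of exactly one gate.

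*Proof of Theorem 2.* (a) Give a NOT output the function $-\xi'$ and a NOR output the function $-1-\xi'-\xi''$, where $\xi',\xi''$ are the input values. Give the two PURIFY outputs $\xi'+2/5$ and $\xi'-2/5$. Fix $\rho$ as in Lemma 3 and build the game, which has a constant number of types and signals per node.

The weights and payoffs come from a finite set of reals that does not depend on the instance. Each signal receives probability from a bounded number of types and has $P_s\ge\kappa$. Replacing these reals by fixed rational approximations therefore changes each $\hat x_\theta(x)$ by an arbitrarily small amount, uniformly over strategies and instances. An error $\epsilon$ in each $y_s$ changes each cost by at most $B\epsilon$.

It follows that, for a small constant $\epsilon$, every $\epsilon$-equilibrium of the rounded game satisfies the hypothesis of Lemma 3. It also satisfies $|\xi_u-\langle h,\hat x_u(x)\rangle|\le0.02$. Hence
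$$\pm I_u(\xi)\ge\tfrac25\quad\Longrightarrow\quad\pm\xi_u\ge0.9. \tag{10}$$

Compute each $\xi_u$ to within $0.05$. Assign 1 if the result is at least $0.85$, assign 0 if it is at most $-0.85$, and assign $\bot$ otherwise. Then $\xi_u\ge0.9$ forces label 1, and label 1 implies $\xi_u\ge0.8$. The symmetric statements hold for label 0. We check the gates using (10).

- At a NOT gate, a bit input gives $|I|\ge0.8$ with the opposite sign.
- At a NOR gate, two inputs 0 give $I\ge0.6$, and an input 1 gives $I\le-0.8$.
- At a PURIFY gate, a bit input gives both functions its sign and magnitude at least $2/5$. For any input, one of them has magnitude at least $2/5$.

The labels therefore solve the instance.

(b) Use a single node with $I(\xi)=\xi$. Restrict its switch to $X^+=\{x\in X:\langle h,x\rangle\ge1/2\}$, and compose its response with the projection onto $X^+$. The resulting map has a fixed point by Brouwer's theorem. By Lemma 3, the switch's response at this point already lies in $X^+$, so the point is an equilibrium with $\xi\ge0.92$. Symmetrically, there is an equilibrium with $\xi\le-0.92$. Lemma 3 also shows that no equilibrium has $\xi=1/2$, so the equilibrium set is disconnected. ∎

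## Application Domains

We call a pair of rules *tractable* if $V<4m$ and *hard* if $V>4m$.

### Quantal response equilibrium

Let both players use full simplexes, with $d_1=\omega/\lambda_1$ and $d_2=\omega/\lambda_2$. Then (1) defines logit agent QRE with precisions $\lambda_1,\lambda_2$. We have $m=1/\lambda_1$. For $y=g(q)$,
$$q^\top\nabla g(q)q=\lambda_2\operatorname{Var}_{b\sim y}(q_b)=\operatorname{Var}_{b\sim y}(\ln y_b)/\lambda_2 .$$
Thus $V=V_k/\lambda_2$, where $V_k$ is the largest variance of the surprisal on $k$ outcomes. Reeb and Wolf (2015) determined this quantity. The appendix derives it in the form
$$\sqrt{V_k}=\max_{z\in\mathbb R}\frac{z+\ln(k-1)}{2\cosh(z/2)}. \tag{11}$$

**Corollary 1.** *Let $r=\sqrt{1+4\lambda_2/\lambda_1}$ and $k^*=1+\frac{r-1}{r+1}e^{2r}$. For any number $n\ge2$ of sender actions, logit agent QRE in zero-sum signaling games is tractable if $k<k^*$ and hard if $k>k^*$. For equal precisions, it is tractable for $k\le34$ and hard for $k\ge35$.*

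*Proof.* By (11), the inequality $V_k<4\lambda_2/\lambda_1=r^2-1$ is equivalent to
$$\ln(k-1)<\min_z\big\{2\sqrt{r^2-1}\cosh(z/2)-z\big\}=2r-\ln\frac{r+1}{r-1}.$$
The same equivalence holds with both inequalities reversed. For $r=\sqrt5$ the right side is $3.5097\ldots$, which lies between $\ln33=3.4965\ldots$ and $\ln34=3.5263\ldots$. ∎

Here update (2) is $x_{\theta,a}^+\propto x_{\theta,a}^{1-\eta/\lambda_1}e^{-\eta G_{\theta,a}(x)}$, and we may take $\Lambda=2\lambda_1B+\ln n$. An error $\delta$ in the log-probabilities adds at most $\delta$ to the right side of (6). For fixed precisions below the threshold, the algorithm therefore runs in time polynomial in the size of the game, $B$, and $\ln(1/\epsilon)$.

### Quadratic regularization and perturbed simplexes

Now let both players use $\|x\|_2^2/(2\lambda)$. On a full simplex this has $m=0$, since the curvature of entropy is unbounded. A lower bound on action probabilities can restore tractability.

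**Corollary 2.** *Let $X=Y=\{x\in\Delta_2:x_1,x_2\ge\zeta\}$ with $0\le\zeta<1/2$. The $\ell_2$ rules are hard if $\zeta<\frac12-\frac1{\sqrt5}\approx0.0528$ and tractable if $\zeta>\frac12-\frac1{\sqrt5}$.*

*Proof.* Along $x=(t,1-t)$, the regularizer has second derivative $2/\lambda$, and $\omega$ has second derivative $1/(t(1-t))$. Hence $m=2\zeta(1-\zeta)/\lambda$. The quantity $q^\top\nabla g(q)q$ equals $\lambda(q_1-q_2)^2/2$ when $\lambda|q_1-q_2|<1-2\zeta$, and vanishes at all other smooth points. Hence $V=(1-2\zeta)^2/(2\lambda)$. Thus $V-4m$ has the sign of $(1-2\zeta)^2-4/5$. ∎

### Staying near a reference strategy

A skewed reference strategy has the same effect as a large number of actions.

**Corollary 3.** *Let both players use $\mathrm{KL}(x\,\|\,(1-\zeta,\zeta))/\lambda$ on $\Delta_2$, with $0<\zeta\le1/2$. Let $k^*=34.43\ldots$ be the threshold for equal precisions. The rules are hard if $\zeta<1/k^*$ and tractable if $\zeta>1/k^*$.*

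*Proof.* Again $m=1/\lambda$. If $g(q)$ has log-odds $z$, then
$$\sqrt{\lambda\,q^\top\nabla g(q)q}=\frac{|z-\ln(1/\zeta-1)|}{2\cosh(z/2)}.$$
Maximizing gives (11) with $1/\zeta$ in place of $k$, so the calculation of Corollary 1 applies. ∎

## A Remark about Deeper Games

A small branching factor does not give tractability if the receiver moves several times.

**Observation 1.** *Approximating logit agent QRE with precision 1 to some constant accuracy is PPAD-hard in zero-sum games with two actions per decision point, where the sender moves once and the receiver then moves ten times.*

*Proof.* Run the construction with $n=2$, receiver actions $b\in\{0,1\}^{10}$, and $Q^\circ_b=2.4\sum_lb_l$. This is allowed because
$$v=10\cdot2.4^2\,\frac{e^{2.4}}{(1+e^{2.4})^2}>4.39 .$$
Now let the receiver choose the bits one at a time. Her own moves do not change her posterior, and her payoffs are additive in the bits. By backward induction, her local logit responses multiply to $g(\tau_sQ^\circ)$. Local errors $\epsilon$ change this distribution by at most a constant multiple of $\epsilon$, so the proof of Theorem 2(a) applies. ∎

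## Conclusions and Future Research

Laminar regret decomposition accepts any pair of convex regularizers. We showed that the agent form, in zero-sum signaling games with regular rules, has a sharp limit at $V=4m$. Below it, the equilibrium is unique and a local update converges linearly. Above it, no polynomial-time algorithm handles all games unless PPAD is solvable in polynomial time.

The hardness is a worst-case statement, and its constants deteriorate near the threshold. It is consistent with the convergence observed on benchmark games. It would be interesting to settle the case $V=4m$, and to find the corresponding threshold for a given pair of deeper decision processes.

## Supplementary Material

### Omitted proofs

#### The contraction inequality (6)

The objective in (2) equals $\eta\langle F_\theta(x),x'\rangle+\eta d_0(x')+\mathrm{KL}(x'\|x_\theta)$. Its minimizer is fully mixed, by the argument preceding (3). Test its optimality condition at $x^*_\theta$ and sum with weights $p_\theta$:
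$$\eta\langle F(x),\pi^+-\pi^*\rangle+\eta\sum_\theta p_\theta\big(d_0(x^+_\theta)-d_0(x^*_\theta)\big)\le\mathrm{KL}(\pi^*\|\pi)-\mathrm{KL}(\pi^*\|\pi^+)-\mathrm{KL}(\pi^+\|\pi).$$
Let $R=F(x)-F(x^*)$, $J=J(\pi,\pi^*)$, and $\psi(t)=e^{-t}-1+t$. Using (5) with $x'=x^+$, and then (4), gives
$$\begin{aligned}\mathrm{KL}(\pi^*\|\pi^+)-\mathrm{KL}(\pi^*\|\pi)&\le-\eta\mu J+\eta\langle R,\pi-\pi^+\rangle-\mathrm{KL}(\pi^+\|\pi)\\&\le-\eta\mu J+\sum_i\pi_i\,\psi(\eta R_i).\end{aligned}$$
The last step uses the Gibbs variational inequality and $\ln t\le t-1$.

Write $R=\Gamma+m\ell$, where $\Gamma=G(x)-G(x^*)$ and $\ell_i=\ln(\pi_i/\pi_i^*)$. By convexity,
$$\psi(\eta R_i)\le\tfrac12\psi(2\eta\Gamma_i)+\tfrac12\psi(2\eta m\ell_i).$$

For the first term, $|2\eta\Gamma_i|\le1$, and $\psi(t)\le t^2$ on $[-1,1]$. Let $\nu_s$ and $\nu_s^*$ be the posteriors over $i$ at signal $s$. Jensen's inequality, Pinsker's inequality, and the chain rule for KL give
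$$\sum_i\pi_i\Gamma_i^2\le B^2\sum_sP_s\|g(Q_s)-g(Q_s^*)\|_1^2\le L^2B^4\sum_sP_s\|\nu_s-\nu^*_s\|_1^2\le2L^2B^4\,\mathrm{KL}(\pi\|\pi^*).$$
The first term therefore contributes at most $4\eta^2L^2B^4J$.

For the second term, use $\psi(t)\le\frac12t^2\max\{1,e^{-t}\}$ and $2\eta m\le\frac12$. There are two cases.

- If $\ell_i\ge0$, then $\ell_i\le\Lambda$. The inequality $t\le(1+t)(1-e^{-t})$ gives $\pi_i\ell_i^2\le(1+\Lambda)(\pi_i-\pi_i^*)\ell_i$.
- If $\ell_i<0$, the inequality $te^{t/2}\le e^t-1$ for $t\ge0$ gives $\pi_i\ell_i^2e^{|\ell_i|/2}\le(\pi_i-\pi_i^*)\ell_i$.

The second term therefore contributes at most $\eta^2m^2(1+\Lambda)J$.

By the choice of $\eta$, the two contributions total at most $\eta\mu J/2$. Since $J\ge\mathrm{KL}(\pi^*\|\pi)$, inequality (6) follows. ∎

#### Lemma 2

Suppose that $m'\nabla f\preceq\operatorname{diag}f$ at all smooth points. We show that $d_1-m'\omega$ is convex, contradicting $m'>m$.

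Let $S$ be the linear space parallel to $X$. The response depends only on the projection of $q$ onto $S$. Its image contains the relative interior of $X$, whose points are fully mixed.

Let $f_\sigma$ be the convolution of $f$ with a Gaussian of covariance $\sigma^2I$. It is the gradient of a smooth convex function, takes fully mixed values in $X$, and satisfies the same matrix inequality. Its Jacobian is positive definite on $S$. Indeed, $z^\top\nabla f_\sigma(q)z=0$ forces $\nabla f\,z=0$ almost everywhere, so $\langle z,f\rangle$ is constant and $z\perp S$.

The gradient of a finite, differentiable, strictly convex function maps its space bijectively onto an open convex set (Rockafellar 1970, Theorem 26.5). Thus $f_\sigma$ maps $S$ diffeomorphically onto a convex subset of $X$.

Given $q,q'\in S$, put $x=f_\sigma(q)$ and $x'=f_\sigma(q')$. Let $q_t\in S$ be the preimage of $x_t=x'+t(x-x')$, and let $H_t=\nabla f_\sigma(q_t)$. Then $H_t\dot q_t=x-x'$. Also, $0\preceq m'H_t\preceq\operatorname{diag}x_t$ implies $H_t\succeq m'H_t(\operatorname{diag}x_t)^{-1}H_t$. Hence
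$$\langle q-q',x-x'\rangle=\int_0^1\dot q_t^\top H_t\dot q_t\,dt\ge m'\int_0^1\sum_a\frac{(x_a-x'_a)^2}{x_{t,a}}\,dt=m'\langle\ln x-\ln x',x-x'\rangle .$$
Letting $\sigma\to0$ gives the same inequality whenever $x=f(q)$ and $x'=f(q')$ lie in the relative interior of $X$.

Now $x=f(q)$ holds exactly when $q$ is a subgradient of $d_1$ at $x$. So $d_1-m'\omega$ has nondecreasing slope along every segment in the relative interior. By continuity it is convex on $X$. ∎

#### Formula (11)

Let $y$ maximize $\sum_by_b\ln^2y_b-\omega(y)^2$ over $\Delta_k$. On the support of $y$, the Lagrange condition says that
$$\ln^2y_b+2\ln y_b-2\omega(y)(\ln y_b+1)$$
is independent of $b$. Thus $y$ has at most two distinct positive entries. It has exactly two, because the maximum is positive.

Suppose that the $k_1$ larger entries have total mass $t$ and the $k_2$ smaller entries have total mass $1-t$. With $z=\ln(t/(1-t))$, the standard deviation of $\ln y_b$ is
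$$\sqrt{t(1-t)}\,\Big(z+\ln\frac{k_2}{k_1}\Big)=\frac{z+\ln(k_2/k_1)}{2\cosh(z/2)} .$$
Since $k_2/k_1\le k-1$, this is at most the right side of (11). Taking $k_1=1$, $k_2=k-1$, and the maximizing $z$ attains it. ∎
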